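# Regular Extension from Local Sets of Desirable Gambles

Claude

*Autonomous unpublished manuscript*

## Abstract

Couso and Moral proved that a coherent set of desirable gambles on a finite space is conditioned by regular extension when it satisfies a regularity axiom. This paper weakens that hypothesis in two ways. For a single set whose credal set has dimension $d$, the axiom is only needed for gambles supported on at most $d+1$ outcomes. For a credal network under epistemic irrelevance with finite variables, it is only needed for the local sets, provided that these give positive upper probability to every outcome and meet one of four nested conditions on the affine hull of their credal sets. The position of a node determines its condition. These conditions are exact: in every graph with at least two nodes, a local set that violates its condition makes regular extension fail for suitable finitely generated sets at the other nodes. We also identify nodes at which the axiom itself is necessary.

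**Keywords.** Desirable gambles, regular extension, zero probabilities, credal networks, epistemic irrelevance.

## 1 Introduction

A credal set need not determine how to condition on an event of lower probability zero. Regular extension [13, Appendix J] discards the probabilities that vanish on the event and conditions the others. The main result of Couso and Moral [2, Corollary 4], see also [3], derives this rule from desirability. It assumes that an almost desirable gamble is desirable whenever its opposite is not almost desirable. We call this Axiom R.

Miranda and Zaffalon [10] studied further the passage from desirable gambles to conditional lower previsions. De Bock and de Cooman [7] gave justifications of natural and regular extension as updating rules, and Miranda and Montes [9] determined when 2-monotone models have a unique update.

In multivariate problems, the joint model is usually built from local ones. This was done for sets of desirable gambles in [11, 8], and De Bock and de Cooman [6] extended the construction to the credal networks of Cozman [4]. De Bock [5] argues that such networks should be updated by regular extension. However, the joint set can violate Axiom R even if all the local sets satisfy it, and then the result of [2] does not justify that rule. To our knowledge, it has not been determined when the local axiom is enough.

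After fixing notation (Section 2), we show that a single set only needs Axiom R for gambles with small support (Section 3). Section 4 contains the main result, Theorem 7. It derives regular extension in a network from the local axiom and from explicit conditions on the local credal sets. Its one-node case contains the justification of regular extension given in [2]. Section 5 proves that the conditions on the credal sets cannot be relaxed at any node, and that at some nodes Axiom R cannot be relaxed either.

## 2 Sets of Desirable Gambles

All spaces are finite and nonempty. A *gamble* on $\Omega$ is a function $f:\Omega\to\mathbb R$. We identify events with their indicators and write $1_\omega$ for the indicator of an outcome. A gamble is *positive* if $f\ge0$ and $f\neq0$. A set of gambles $\mathcal D$ is *coherent* if it excludes $0$, contains the positive gambles, and is closed under sums and multiplication by positive numbers.

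Write $\mathcal D^0=\mathcal D\cup\{0\}$. We will repeatedly use two consequences of coherence. A gamble that dominates a member of $\mathcal D^0$ is in $\mathcal D^0$. If $f,g\in\mathcal D^0$ and $f+g\le0$, then $f=g=0$.

The *credal set* $\mathcal P_{\mathcal D}$ consists of the probabilities $P$ with $P(f)\geq0$ for all $f\in\mathcal D$. Its lower and upper envelopes are $\underline P$ and $\overline P$. It is standard [13] that $\underline P(f)>0$ implies $f\in\mathcal D$, and that the closure of $\mathcal D$ is

$$\mathcal D^*=\{f:\underline P(f)\ge0\}=\{f:f+\epsilon\in\mathcal D\ \ \forall\epsilon>0\}.$$

Let $V$ be the linear span of $\mathcal P_{\mathcal D}$ in $\mathbb R^\Omega$, and let $\mathcal I=V^\perp=\mathcal D^*\cap-\mathcal D^*$. The axiom of [2] reads:

**R.** If $f\in\mathcal D^*\setminus\mathcal I$, then $f\in\mathcal D$.

An outcome is *null* if its upper probability is zero. If there are no null outcomes, the probabilities in the relative interior of $\mathcal P_{\mathcal D}$ are strictly positive.

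The *hull* of $\mathcal D$ is the polytope of all probabilities in the affine hull of $\mathcal P_{\mathcal D}$, that is, all probabilities in $V$. Each of its facets consists of its points that vanish at some outcome. Hence, if the hull is a simplex with vertices $q_1,\dots,q_r$, these form a basis of $V$ and there are outcomes $\omega_1,\dots,\omega_r$ with

$$q_i(\omega_i)>0,\qquad q_j(\omega_i)=0\quad(j\neq i).\tag{1}$$

The hull is *full* if it contains all probabilities, or equivalently if $\mathcal I=\{0\}$. Thus $\mathcal D^0$ is closed if and only if $\mathcal D$ satisfies R and has a full hull. This holds for the *finitely generated* coherent sets, which are generated by finitely many gambles together with the positive ones. The *vacuous* set contains only the positive gambles.

## 3 Conditioning

For $B\ne\emptyset$, let $\mathcal D_B$ consist of the positive gambles and the gambles $f$ with $Bf\in\mathcal D$.

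**Definition 1** *Let $\overline P(B)>0$. We say that $\mathcal D$* conditions regularly on $B$ *if*

$$\mathcal P_{\mathcal D_B}=\operatorname{cl}\{P(\cdot|B):P\in\mathcal P_{\mathcal D},\ P(B)>0\}.\tag{2}$$

*It* conditions regularly *if this holds for every $B$ with $\overline P(B)>0$.*

The closure is omitted in [2], but it is needed. For the credal set $\{p:p_1^2\le p_2p_3\}$ on three outcomes and $B=\{1,2\}$, the point mass at $1$ is a limit of conditional probabilities without being one.

The first lemma is essentially Theorem 3 of [2], with its converse.

**Lemma 1** *Let $\overline P(B)>0$. Then $\mathcal D$ conditions regularly on $B$ if and only if $f+\epsilon B\in\mathcal D$ for all $\epsilon>0$ and all $f\in\mathcal D^*$ vanishing outside $B$.*

**Proof:** Both sides of (2) are closed and convex, so they coincide exactly when they give nonnegative expectation to the same gambles. For the left side, these are the $f$ with $Bf+\epsilon B\in\mathcal D$ for all $\epsilon>0$. For the right side, they are the $f$ with $Bf\in\mathcal D^*$. The first property always implies the second. $\square$

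The criterion holds if $\underline P(B)>0$, since then $\underline P(f+\epsilon B)>0$. It also holds under R, since $f+\epsilon B\in\mathcal D^*\setminus\mathcal I$. These are the two cases of [2, Corollary 4].

**Lemma 2** *A coherent set $\mathcal D$ has no null outcomes and conditions regularly if and only if*

$$f\in\mathcal D^*\ \Rightarrow\ f+\epsilon|f|\in\mathcal D^0\quad\forall\epsilon>0.\tag{3}$$

**Proof:** If $\omega$ is null, then $f=-1_\omega$ violates (3). Suppose that there are no null outcomes. If $f$ vanishes outside $B$, then $f+\epsilon B\ge f+\delta|f|+\frac\epsilon2B$ for small $\delta>0$. If $f\ne0$ has support $B$, then $f+\epsilon|f|\geq f+\delta B$ for small $\delta>0$. So (3) is equivalent to the criterion of Lemma 1 for all nonempty $B$. $\square$

**Theorem 3** *Let $\mathcal D$ be coherent and let $d$ be the dimension of $\mathcal P_{\mathcal D}$. If $\mathcal D$ conditions regularly on every event of positive upper probability with at most $d+1$ outcomes, then it conditions regularly. In particular, it suffices that R holds for the gambles supported on at most $d+1$ outcomes.*

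**Proof:** We only have to consider $\underline P(B)=0<\overline P(B)$. Then some nonzero element of $V$ vanishes on $B$. As $\dim V=d+1$, the restrictions of $V$ to $B$ form a space of dimension between $1$ and $d$. Choose $A\subseteq B$ such that the evaluations at the points of $A$ form a basis of its dual. Then $1\le|A|\le d$ and $\overline P(A)>0$. For each $\omega\in B\setminus A$ there is $\ell_\omega\in\mathcal I$, vanishing outside $A\cup\{\omega\}$, with $\ell_\omega(\omega)=1$.

Let $f\in\mathcal D^*$ vanish outside $B$. The gamble $f-\sum_{\omega\in B\setminus A}f(\omega)\ell_\omega$ is in $\mathcal D^*$ and vanishes outside $A$. So $f$ is a sum of at most $|B|$ gambles $f_j\in\mathcal D^*$, where $f_j$ vanishes outside an event $A_j$ with $A\subseteq A_j\subseteq B$ and $|A_j|\le d+1$. By Lemma 1, $f_j+\epsilon A_j/|B|\in\mathcal D$. The sum of these gambles is dominated by $f+\epsilon B$, which is therefore in $\mathcal D$.

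For the last assertion, apply R to the gambles $f_j+\epsilon A_j/|B|$. $\square$

**Example 1** The bound is attained for every $d\ge1$. Let $\Omega=B\cup\{\omega_0\}$ with $|B|=d+1$ and $\omega_0\notin B$. Let $\ell$ have support $B$ and take both signs. The credal set $\mathcal P=\{P:P(\ell)=0\}$ has dimension $d$. Let $\mathcal D$ consist of the finite nonempty sums of gambles $f$ such that $\underline P(f)\ge0$, $\overline P(f)>0$ and the support of $f$ is not $B$. It is coherent, it has credal set $\mathcal P$, and it satisfies R for all gambles whose support is not $B$.

Suppose that $\ell+\epsilon B$ is such a sum. The point mass at $\omega_0$ is in $\mathcal P$, so all terms are nonnegative at $\omega_0$ and must vanish there. Their supports are thus proper subsets of $B$. Take $q\in\mathcal P$ with support $B$, and put $q'=q-\eta\ell$ for a small fixed $\eta>0$. Changing $q'$ at any one chosen point of $B$ turns it into a positive multiple of a member of $\mathcal P$. Hence $q'$ has nonnegative inner product with every term. But its inner product with $\ell+\epsilon B$ is negative for small $\epsilon$. So $\mathcal D$ does not condition regularly on $B$.

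## 4 Conditioning in Credal Networks

Let $G$ be a finite directed acyclic graph, with a finite space $\Omega_s$ at each node. For a set of nodes $S$, write $\Omega_S=\prod_{s\in S}\Omega_s$. We write $s\prec t$ if $t$ is a descendant of $s$. Two distinct nodes are *incomparable* if neither descends from the other. Let $N(s)$ be the set of nodes other than $s$ and its descendants.

A *network* gives, for each $s$ and $z\in\Omega_{N(s)}$, a coherent *local set* $\mathcal D_{s|z}$ on $\Omega_s$, which depends on $z$ only through the parents of $s$. Its *joint set* $\mathcal E$ consists of the finite nonempty sums of gambles $1_zf$ with $f\in\mathcal D_{s|z}$. Thus

$$\mathcal E^0=\sum_{s\in G}\ \sum_{z\in\Omega_{N(s)}}1_z\mathcal D^0_{s|z}.$$

By [6, Theorem 5], $\mathcal E$ is coherent, and it is the smallest coherent set that extends the local sets and makes the non-descendants of each node epistemically irrelevant to it given its parents.

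Choose a probability $p_{s|z}$ from each local credal set, depending only on the parents. The resulting Bayesian network $P$ satisfies

$$P(1_zf)=P(z)\,p_{s|z}(f),\tag{4}$$

so $P\in\mathcal P_{\mathcal E}$. In particular, if the local sets have no null outcomes, neither has $\mathcal E$.

**Definition 2** *The* type *of a node $s$ is given by the first row of the table that applies.*

| Type | Position of $s$ | Condition on the hull |
|---|---|---|
| 3 | some node is incomparable with both $s$ and a descendant of $s$ | full |
| 2 | some node is incomparable with both $s$ and an ancestor of $s$ | a simplex whose vertices have disjoint supports |
| 1 | some node is incomparable with $s$ | a simplex |
| 0 | no node is incomparable with $s$ | none |

*If $G$ has at least two nodes, a coherent set is* admissible at $s$ *when it has no null outcomes and its hull satisfies the condition for the type of $s$. If $G$ has one node, every coherent set is admissible.*

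We first treat models built in two stages, using iterated lower previsions as in Walley's marginal extension [13].

**Lemma 4** *Let $\mathcal C$ be coherent on $\Omega$, and let $\mathcal C_x$ be coherent on $\Omega'$ for each $x\in\Omega$. Let $\mathcal E$ be a coherent set with $\mathcal E^0=\mathcal C^0+\sum_x1_x\mathcal C_x^0$. If $\mathcal C$ and all the $\mathcal C_x$ satisfy (3), so does $\mathcal E$.*

**Proof:** Write $h_x=h(x,\cdot)$ and $(\Lambda h)(x)=\underline P_x(h_x)$, where $\underline P_x$ is the lower prevision of $\mathcal C_x$. The map $\Lambda$ is continuous and sends $\mathcal E^0$ into $\mathcal C^0$. So it sends $\mathcal E^*$ into $\mathcal C^*$.

Let $h\in\mathcal E^*$, $g=\Lambda h$ and $0<\epsilon\le1$. Put

$$k_x=h_x+\epsilon|h_x|-g(x)-\tfrac\epsilon2|g(x)|.$$

If $g(x)=0$, then $h_x\in\mathcal C_x^*$, and $k_x\in\mathcal C_x^0$ by (3). Suppose that $g(x)\neq0$. Since $a\mapsto a+\epsilon|a|$ is nondecreasing, every $P\in\mathcal P_{\mathcal C_x}$ satisfies

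$$P(h_x+\epsilon|h_x|)\ge P(h_x)+\epsilon|P(h_x)|\ge g(x)+\epsilon|g(x)|.$$

Hence $\underline P_x(k_x)>0$ and $k_x\in\mathcal C_x$. Finally, $g+\frac\epsilon2|g|\in\mathcal C^0$ by (3), so

$$h+\epsilon|h|=g+\tfrac\epsilon2|g|+\sum_x1_xk_x\in\mathcal E^0.\qquad\square$$

The next map is the classical positive projection associated with a lattice-subspace; see [1].

**Lemma 5** *Let $\mathcal D$ be a coherent set that satisfies R, has no null outcomes, and has a simplex as its hull. There is a linear map $T$ on gambles such that:*

1. *$f\geq0$ implies $Tf\geq0$;*
2. *$T(\mathcal D^*)\subseteq\mathcal D^0$;*
3. *$f-Tf+\epsilon|f|\in\mathcal D^0$ for all $f$ and all $\epsilon>0$.*

*If the vertices of the hull have disjoint supports, we can also have $T1=1$.*

**Proof:** If the supports are disjoint, they partition $\Omega$, and we let $c_i$ be the indicator of the support of $q_i$. Otherwise, let $c_i=1_{\omega_i}/q_i(\omega_i)$, with $\omega_i$ as in (1). In both cases $q_j(c_i)$ is $1$ for $j=i$ and $0$ for $j\ne i$.

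Define $Tf=\sum_iq_i(f)c_i$. This map preserves nonnegativity and vanishes on $\mathcal I$. Moreover, $f-Tf\in\mathcal I$ for every $f$. If $f\in\mathcal D^*\setminus\mathcal I$, then $Tf\in\mathcal D^*\setminus\mathcal I\subseteq\mathcal D$, which gives the second property. If $f\ne0$, then $\overline P(|f|)>0$, so $f-Tf+\epsilon|f|\in\mathcal D^*\setminus\mathcal I\subseteq\mathcal D$. $\square$

**Lemma 6** *Assume that all local sets satisfy R and have no null outcomes. Assume also that their hulls are full at nodes with descendants, simplices with disjointly supported vertices at leaves with ancestors, and simplices at isolated nodes. Then $\mathcal E$ satisfies (3).*

**Proof:** Put $\mathcal A_s=\sum_z1_z\mathcal D^0_{s|z}$ and $\mathcal A'_s=\sum_z1_z\mathcal D^*_{s|z}$. First we show that

$$\mathcal E^*=\sum_s\mathcal A'_s.\tag{5}$$

As in the coherence proof of [6], we use an auxiliary Bayesian network. Choose each $p_{s|z}$ in the relative interior of its credal set, so that $P(z)>0$ in (4). Suppose that $\sum_{s,z}1_zf_{s,z}=0$ with $f_{s,z}\in\mathcal D^*_{s|z}$. Then (4) forces $p_{s|z}(f_{s,z})=0$ for all $s$ and $z$. A nonnegative affine function that vanishes at a relative interior point vanishes on the whole credal set, so $-f_{s,z}\in\mathcal D^*_{s|z}$.

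By [12, Corollary 9.1.3], a finite sum of closed convex cones in $\mathbb R^n$ is closed if, in every representation of $0$ as a sum of their elements, the opposite of each term belongs to the same cone. This proves (5).

For a leaf $s$, the set $N(s)$ contains all the other nodes. Let $T_{s|z}$ be the map of Lemma 5 for $\mathcal D_{s|z}$, chosen to depend only on the parents of $s$. Define

$$T_sh=\sum_z1_z\,T_{s|z}\big(h(z,\cdot)\big).$$

This linear map preserves nonnegativity, sends $\mathcal A'_s$ into $\mathcal A_s$, and satisfies

$$h-T_sh+\epsilon|h|\in\mathcal E^0\quad\text{for all }h\text{ and all }\epsilon>0.\tag{6}$$

We claim that $T_s$ preserves $\mathcal A_t$ and $\mathcal A'_t$ for each $t\neq s$. Consider $1_zf$ with $z\in\Omega_{N(t)}$ and $f$ a gamble on $\Omega_t$.

- If $t\prec s$, this gamble does not depend on the variable at $s$. The leaf $s$ has an ancestor, so its local maps fix constants. Hence $T_s(1_zf)=1_zf$.
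- Otherwise, $s$ and all its parents are in $N(t)$. Then $T_s(1_zf)$ is a nonnegative combination of gambles $1_{z'}f$, where $z'$ differs from $z$ at most at $s$. As $s$ is not a parent of $t$, we have $\mathcal D_{t|z'}=\mathcal D_{t|z}$.

This proves the claim. At nodes with descendants, R and fullness give $\mathcal A'_t=\mathcal A_t$. By (5), the composition of the maps $T_s$ over all leaves therefore sends $\mathcal E^*$ into $\mathcal E^0$.

Let $\mathcal S$ be the set of gambles $h$ with $h+\epsilon|h|\in\mathcal E^0$ for all $\epsilon>0$. It contains $\mathcal E^0$, so it remains to show that $T_sh\in\mathcal S$ implies $h\in\mathcal S$. Put $g=h+\epsilon|h|$. Since $T_s|h|\geq|T_sh|$, we have

$$T_sg\geq T_sh+\epsilon|T_sh|,$$

and so $T_sg\in\mathcal E^0$. Adding (6) for $g$, we obtain $g+\epsilon|g|\in\mathcal E^0$. This gamble is dominated by $h+(2\epsilon+\epsilon^2)|h|$, and $\epsilon$ is arbitrary. $\square$

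**Theorem 7** *Consider a network in which every local set is admissible at its node. Assume that:*

1. *the local sets at nodes of types 1, 2 and 3 satisfy R;*
2. *each local set at a node of type 0 satisfies R for the gambles supported on at most $d+1$ outcomes, where $d$ is the dimension of its credal set, or, more generally, conditions regularly.*

*Then, for every event $B\subseteq\Omega_G$ of positive upper probability,*

$$\mathcal P_{\mathcal E_B}=\operatorname{cl}\{P(\cdot|B):P\in\mathcal P_{\mathcal E},\ P(B)>0\}.$$

**Proof:** For one node, this is Theorem 3. In the remaining cases there are no null local outcomes. We prove by induction on the number of nodes that (3) holds for every network satisfying the hypotheses and having no null local outcomes. The one-node case follows from Lemma 2 and Theorem 3.

Say that $G$ *splits* if it has a partition into nonempty sets $L$ and $U$ such that every node of $L$ precedes every node of $U$. In that case,

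$$\mathcal E^0=\mathcal E_L^0+\sum_{x\in\Omega_L}1_x\mathcal E_{U|x}^0,$$

where $\mathcal E_L$ is the joint set on $L$, and $\mathcal E_{U|x}$ is the joint set on $U$ with the variables in $L$ fixed at $x$. Incomparable nodes lie in the same part, so every node keeps its type in its part. The induction hypothesis and Lemma 4 give (3).

Suppose now that $G$ has at least two nodes and does not split. Let $s$ have descendants. If it were not of type 3, every node incomparable with $s$ would precede all the descendants of $s$. Taking these descendants as $U$ would split $G$. So $s$ has type 3.

Let $s$ be a leaf with ancestors. If it were not of type 2, every node incomparable with $s$ would descend from all the ancestors of $s$. Taking these ancestors as $L$ would split $G$. So $s$ has type 2. Finally, isolated nodes have type 1.

Thus Lemma 6 applies and gives (3). The conclusion follows from Lemma 2. $\square$

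**Example 2** Take two unconnected binary variables $x$ and $y$. Let $x$ have the set $\mathcal D=\{f:f(0)+f(1)>0\}$ of a fair coin, and let $y$ be vacuous. Theorem 7 applies. Let $h$ equal $1_0-1_1$ when $y=0$, and $1$ when $y=1$. It is in $\mathcal E^*$ and has positive upper prevision. But fixing $y=0$ sends $\mathcal E$ into $\mathcal D^0$, so $h\notin\mathcal E$. Hence the joint set violates R, and [2, Corollary 4] does not cover its events of lower probability zero.

**Example 3** The four classes of admissible sets are strictly nested. A fair coin is admissible at type 2 but not at type 3. The credal set $\{p:p_3=1/2\}$ on three outcomes is admissible at type 1 but not at type 2. The credal set $\{p:p_1+p_2=p_3+p_4\}$ on four outcomes is a square, so it is admissible only at type 0.

On at most three outcomes, every hull is a simplex. So the independent natural extension [8] of finitely many sets on such spaces conditions regularly whenever they satisfy R and have no null outcomes.

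## 5 Necessity of the Conditions

In this section, local sets do not depend on the values of the parents. For $A\subseteq B$, the lower probability of $A$ under $\mathcal E_B$ is $\sup\{c:A-cB\in\mathcal E\}$.

For $0<\delta<1$, a *$\delta$-failure* is a pair of events $A\subseteq B$, with $\overline P(B)>0$, such that this lower probability is $0$ while $P(A|B)\ge1-\delta$ for all $P\in\mathcal P_{\mathcal E}$ with $P(B)>0$. It rules out regular conditioning on $B$.

**Lemma 8** *Let the nodes outside a nonempty set $H\subseteq G$ be binary and vacuous. Let $\mathcal E_H$ be the joint set on $H$, ordered by $\prec$. Fixing the variables outside $H$ sends $\mathcal E^0$ into $\mathcal E_H^0$, and a gamble on $\Omega_H$ is in $\mathcal E^0$ if and only if it is in $\mathcal E_H^0$.*

**Proof:** The non-descendants of $s$ in $H$ are $N(s)\cap H$. Fixing the other variables turns a generator $1_zf$ at a node of $H$ into a generator of $\mathcal E_H$ or into $0$. Generators at the other nodes remain nonnegative. Conversely, every generator of $\mathcal E_H$ is a sum of generators of $\mathcal E$. $\square$

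By Lemmas 1 and 8, failures of regular conditioning and $\delta$-failures pass from $\mathcal E_H$ to $\mathcal E$. So it suffices to construct them on a few nodes.

In the next two lemmas, $\mathcal D$ is a coherent set on $\Omega$ without null outcomes. Fix a strictly positive $p\in\mathcal P_{\mathcal D}$ and a basis $p_1,\dots,p_r$ of $V$ contained in $\mathcal P_{\mathcal D}$. An auxiliary node will have a space $Y$ containing $\{1,\dots,r,+,-\}$. On $Y$, put $Z=1_+-1_-$ and, for $v=\sum_i\beta_ip_i\in V$, put $\beta(v)=\sum_i\beta_i1_i$. Then

$$\sum_ip_i(x)\,\beta(v)(i)=v(x),\qquad\sum_y\beta(v)(y)=\sum_xv(x).$$

**Lemma 9** *If the hull of $\mathcal D$ is not a simplex, there is a finitely generated coherent set $\mathcal F$ such that the joint set of two unconnected nodes carrying $\mathcal D$ and $\mathcal F$ does not condition regularly.*

**Proof:** The hull has dimension $r-1$ and has $n>r$ facets. For the $j$-th facet, choose a relative interior point $v_j$ and an outcome $x_j$ at which the whole facet vanishes. Two different $v_j$ cannot vanish at the same outcome: their facets together span $V$, so that outcome would be null. In particular, the $x_j$ are distinct.

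As $n>\dim V$, some nonzero $\ell\in\mathcal I$ vanishes outside $\{x_1,\dots,x_n\}$. After renumbering and changing its sign if necessary, $\ell(x_1)>0$. Let $\sigma_j$ be the sign of $\ell(x_j)$.

Define $m(x)=p(x)$ if $v_1(x)=0$, and $m(x)=0$ otherwise. Put $w_1=p$, and $w_j=0$ for $j>1$. Then $m-w_j$ vanishes wherever $v_j$ does. So there is $M>1$ with $|m-w_j|\le Mv_j$ for all $j$. Let $\mathcal F$ be generated on $Y=\{1,\dots,r,+,-\}$ by

$$g_j=M\beta(v_j)+\sigma_j\big(Z-\beta(w_j)\big),\qquad j=1,\dots,n.$$

It is coherent because every $g_j$ has a positive sum. Every $g\in\mathcal F^0$ satisfies $g(+)+g(-)\ge0$. The gamble

$$h=\sum_j|\ell(x_j)|\,1_{x_j}g_j-\ell Z$$

is in $\mathcal E^*$ and vanishes for $y=\pm$.

Define a nonnegative measure by $Q(x,i)=p_i(x)$, $Q(x,+)=m(x)$ and $Q(x,-)=0$. Then

$$Q(1_xg_j)=Mv_j(x)+\sigma_j\big(m(x)-w_j(x)\big)\ge0,$$

with equality at $x=x_j$. Hence $Q(h)=-\ell(x_1)p(x_1)<0$. Choose $\epsilon>0$ such that $k=h+\epsilon|h|$ has $Q(k)<0$.

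Suppose that $k=\sum_y1_yf_y+\sum_x1_xe_x$, with $f_y\in\mathcal D^0$ and $e_x\in\mathcal F^0$. Adding the equations for $y=+$ and $y=-$ gives $f_++f_-\le0$, so $f_+=f_-=0$. Every remaining term has nonnegative integral under $Q$, a contradiction. So (3) fails. As $\mathcal E$ has no null outcomes, Lemma 2 completes the proof. $\square$

**Lemma 10** *Suppose that the hull of $\mathcal D$ is a simplex with two vertices whose supports intersect. Consider the graph with an arc $u\to s$ and an isolated node $t$, with $\mathcal D$ at $s$. There are finitely generated coherent sets at $u$ and $t$ for which the joint set does not condition regularly.*

**Proof:** Number the vertices so that $m=\min(q_1,q_2)$ is not zero, and let $\bar m=\sum_xm(x)>0$. With $\omega_i$ as in (1), we have $m(\omega_i)=0$ for all $i$. Also,

$$\ell=\sum_i\frac{1_{\omega_i}}{q_i(\omega_i)}-1\in\mathcal I.$$

At $u$, with values $a\in\{0,1,2\}$, let $\mathcal U$ be generated by $\phi_\pm=\pm(1_0-1_1)+1_2$. At $t$, with values in $Y=\{1,\dots,r,+,-,b,c\}$, let $\mathcal F$ be generated by

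$$g_j=\beta(q_j)-Z+1_b\quad(j=1,2),\qquad g_3=Z-1_b+1_c.$$

Both sets are coherent. Indeed, the $\phi_\pm$ have positive sums, and so have the $g_j$ if the value $c$ is counted twice. Every $\psi\in\mathcal U^0$ has $\psi(0)+\psi(1)\ge0$, and every $g\in\mathcal F^0$ has $g(+)+g(-)\ge0$.

Put $j(1)=2$, and $j(i)=1$ for $i>1$, so that $q_{j(i)}(\omega_i)=0$. The gamble

$$h=1_+\phi_++1_-\phi_-+1_{a=1}\,g_3+1_{a=0}\sum_i\frac{1_{\omega_i}\,g_{j(i)}}{q_i(\omega_i)}+1_{a=0}\,\ell Z$$

is in $\mathcal E^*$. It vanishes when $a\in\{0,1\}$ and $y=\pm$.

Define a nonnegative measure $Q(a,x,y)$ by

$$Q(0,x,i)=Q(1,x,i)=p_i(x),\qquad Q(0,x,+)=m(x),$$
$$Q(1,x,+)=Q(1,x,b)=Q(2,x,b)=Q(2,x,c)=\bar m\,p(x),$$

and zero elsewhere. We check it against the generators of $\mathcal E$.

- For each $y$, its marginal satisfies $|Q(0,y)-Q(1,y)|\le Q(2,y)$. So $Q(1_y\phi_\pm)\geq0$.
- For $j=1,2$, the values of $Q(1_{a,x}g_j)$ at $a=0,1,2$ are $q_j(x)-m(x)$, $q_j(x)$ and $\bar mp(x)$. For $j=3$ they are $m(x)$, $0$ and $0$.
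- Each $Q(a,\cdot,y)$ with $(a,y)\neq(0,+)$ is a nonnegative multiple of a member of $\mathcal P_{\mathcal D}$.

All terms of $h$ but the last have integral zero, so $Q(h)=\sum_xm(x)\ell(x)=-\bar m$. Choose $\epsilon>0$ such that $k=h+\epsilon|h|$ has $Q(k)<0$, and suppose that

$$k=\sum_y1_y\psi_y+\sum_{a,y}1_{a,y}f_{a,y}+\sum_{a,x}1_{a,x}e_{a,x},$$

with $\psi_y\in\mathcal U^0$, $f_{a,y}\in\mathcal D^0$ and $e_{a,x}\in\mathcal F^0$. Put $\psi=\psi_++\psi_-$. For $a=0,1$, adding the equations for $y=\pm$ gives

$$f_{a,+}+f_{a,-}\le-\psi(a).$$

By coherence, $\psi(0)\le0$ and $\psi(1)\le0$. Their sum is nonnegative, so both vanish, and then $f_{0,+}=0$. Every remaining term has nonnegative integral under $Q$, a contradiction. Again (3) fails and Lemma 2 applies. $\square$

**Lemma 11** *Let $\mathcal C$ be a coherent set on $\Theta$ without null outcomes. Let $W_1,\dots,W_n\in\mathcal C^*$ and $\theta_0\in\Theta$. Assume that every gamble $\mu\ge0$ with $\mu W_j\in\mathcal C^0$ for all $j$ satisfies $\mu(\theta_0)=0$.*

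*Give the node carrying $\mathcal C$ a vacuous binary child, and add an isolated node. For every $\delta\in(0,1)$, some finitely generated coherent set at the isolated node produces a $\delta$-failure.*

**Proof:** Denote the value of the child by $\tau$, and let $K=1/\delta$. Let $Y$ be the disjoint union of $\Theta\times\{0,1\}$, $\{1,\dots,n\}$ and $\{*\}$. For $e=(\theta,\tau)$, define

$$g_e=1_e-\sum_jW_j(\theta)1_j-K\,1_{\theta_0}(\theta)\,1_*.$$

These gambles generate a coherent set, since $g_e(e)=1$ and all the other generators are nonnegative at $e$.

Let $A$ be the event $y=(\theta,\tau)$, let $A'$ be the event that $\theta=\theta_0$ and $y=*$, and let $B=A\cup A'$. As $\mathcal E$ has no null outcomes, $\overline P(B)>0$. Moreover,

$$A-KA'=\sum_{\theta,\tau}1_{\theta,\tau}\,g_{(\theta,\tau)}+\sum_j1_jW_j\in\mathcal E^*.$$

So $P(A|B)\ge K/(K+1)\geq1-\delta$ whenever $P\in\mathcal P_{\mathcal E}$ and $P(B)>0$.

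Suppose that $A-cB\in\mathcal E$ for some $c>0$. Then there are $f_y\in\mathcal C^0$ and $\lambda_{\theta,\tau,e}\ge0$ with

$$(A-cB)(\theta,\tau,y)\ge f_y(\theta)+\sum_e\lambda_{\theta,\tau,e}\,g_e(y).$$

Take $y=e\in\Theta\times\{0,1\}$. For $(\theta,\tau)\ne e$, we get $f_e(\theta)\le-\lambda_{\theta,\tau,e}\le0$. Every $\theta$ occurs in such a pair, so $f_e=0$. It follows that $\lambda_{\theta,\tau,e}=0$ whenever $e\neq(\theta,\tau)$.

Put $\mu(\theta)=\lambda_{\theta,0,(\theta,0)}$. Taking $\tau=0$ and $y=j$ gives $\mu W_j\ge f_j$. So $\mu W_j\in\mathcal C^0$ for all $j$, and $\mu(\theta_0)=0$. Taking $\tau=0$ and $y=*$ now gives $f_*\le-c1_{\theta_0}$, which contradicts coherence. $\square$

**Theorem 12** *Let $s$ be a node of a directed acyclic graph $G$, and let $\mathcal D$ be a coherent set that is not admissible at $s$. There is a network on $G$, with $\mathcal D$ at $s$ and finitely generated sets on suitable finite spaces at all other nodes, whose joint set does not condition regularly.*

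*If $\mathcal D$ has a null outcome or $s$ has type 3, then for every $\delta\in(0,1)$ the network can be chosen to have a $\delta$-failure.*

**Proof:** The graph has at least two nodes. Suppose first that $x_0$ is null, and let $x_1$ be an outcome that is not. Make all other nodes binary and vacuous, and choose two different configurations $y_0,y_1$ of them. Put $A=\{(x_1,y_1)\}$ and $B=A\cup\{(x_0,y_0)\}$.

By (4), $\overline P(B)>0$. Every $P\in\mathcal P_{\mathcal E}$ has $P(x_0)=0$, so $P(A|B)=1$ whenever it is defined. For $c>0$, fixing $y_0$ turns $A-cB$ into $-c1_{x_0}\notin\mathcal D^0$. By Lemma 8 with $H=\{s\}$, we have $A-cB\notin\mathcal E$. This is a $\delta$-failure for every $\delta$.

Suppose now that there are no null outcomes. If $s$ has type 1 or 2, Lemma 9 or Lemma 10 applies to two or three nodes that witness the type. If $s$ has type 3, take $0\ne\ell\in\mathcal I$. Apply Lemma 11 with $\mathcal C=\mathcal D$, $W_1=\ell$, $W_2=-\ell$ and $\theta_0$ in the support of $\ell$. Its hypothesis holds because $\pm\mu\ell\in\mathcal D^0$ forces $\mu\ell=0$. In each case, Lemma 8 extends the example to $G$. $\square$

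Theorem 12 makes no assumption about the boundary of $\mathcal D$. So no choice of desirable boundary gambles can compensate for an inadmissible credal set.

Example 1 and Theorem 3 concern a single set, for which Axiom R is only sufficient. In a network it can also be necessary.

**Theorem 13** *Suppose that $G$ has nodes $u\prec s\prec w$ and a node $t$ incomparable with all three. For a coherent set $\mathcal D$, the following are equivalent:*

1. *every network on $G$ with $\mathcal D$ at $s$ and finitely generated sets at the other nodes has a joint set that conditions regularly;*
2. *$\mathcal D$ satisfies R and has a full hull.*

*If the second statement fails, then for every $\delta\in(0,1)$ some such network has a $\delta$-failure.*

**Proof:** A full hull is admissible at every node, so the second statement implies the first by Theorem 7. The node $s$ has type 3, so Theorem 12 covers the case of a hull that is not full.

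Assume that the hull is full and that R fails, and take $f\in\mathcal D^*\setminus\mathcal D^0$. Give $u$ the values $0,1$ and the set $\mathcal U$ generated by

$$W_1=1_0-1_1,\qquad W_2=2\cdot1_1-1_0.$$

It is coherent, and its credal set is $1/2\le P(0)\le2/3$. Let $\mathcal C$ be the joint set of $u\to s$ on $\Theta=\{0,1\}\times\Omega$. It has no null outcomes. Regard $W_1$, $W_2$ and $W_3=f$ as gambles on $\Theta$. They are in $\mathcal C^*$.

Let $\mu\ge0$ satisfy $\mu W_j\in\mathcal C^0$ for $j=1,2,3$, and write $\mu_a=\mu(a,\cdot)$. Applying the map $\Lambda$ from the proof of Lemma 4 to $\mu W_1$ and $\mu W_2$ gives

$$\big(\underline P(\mu_0),-\overline P(\mu_1)\big)\in\mathcal U^0,\qquad\big(-\overline P(\mu_0),2\underline P(\mu_1)\big)\in\mathcal U^0.$$

Evaluate the first gamble at $P(0)=1/2$ and the second at $P(0)=2/3$. We obtain

$$\underline P(\mu_0)\ge\overline P(\mu_1)\ge\underline P(\mu_1)\ge\overline P(\mu_0).$$

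All four numbers are therefore equal. As the hull is full, $\mu$ is constant.

If this constant were positive, we would have $f\in\mathcal C^0$. Then $f=\psi(a)+f_a$ for $a=0,1$, with $\psi\in\mathcal U^0$ and $f_a\in\mathcal D^0$. Some $\psi(a)$ is nonnegative, so $f\in\mathcal D^0$, a contradiction. Hence $\mu=0$.

Lemma 11 now applies with any $\theta_0$. Its joint set is that of the network on $\{u,s,w,t\}$ with $w$ vacuous, and Lemma 8 extends the $\delta$-failure to $G$. $\square$

**Example 4** Consider a coin whose probability of heads lies in $[1/3,2/3]$. Let $\mathcal D$ be its set of strictly desirable gambles, and let $\mathcal D'=\mathcal D^*\setminus\{0\}$. Every nonempty event has positive lower probability, so the two sets have the same conditional lower previsions. Place them in turn at $s$, in the network that Theorem 13 provides for $\mathcal D$. The joint credal set is the same in both cases. Yet the lower probability of $A$ given $B$ is $0$ with $\mathcal D$, and at least $1-\delta$ with $\mathcal D'$.

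## 6 Conclusions

We have shown that the regularity axiom of Couso and Moral justifies regular extension under weaker assumptions. For one set, it is enough to assume it for gambles with small support. In a network, it is enough to assume it locally when the local sets are admissible, and admissibility is the exact requirement on a local credal set. In particular, the local axiom suffices for all local sets without null outcomes precisely when any two nodes of the graph are comparable.

The necessity results are worst-case statements over the models at the other nodes, and a particular network may condition regularly without being admissible. We have also not determined the weakest axiom on boundary gambles at nodes of types 1 and 2, or at the nodes of type 3 that Theorem 13 does not cover.
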